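\documentclass[reqno,oneside,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\ESJD}{ESJD}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title[Optimal Scaling without Smoothness or Sparsity]{Optimal Scaling of Random-Walk Metropolis Algorithms without Smoothness or Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yang, Roberts and Rosenthal extended the $0.234$ rule for maximizing the expected squared jumping distance (ESJD) of random-walk Metropolis to dependent targets. They use five assumptions, which restrict the dependence structure and three derivatives of the log-density. We replace the first four by one condition involving no derivatives: in stationarity, the laws of the current state and of the proposal are close in total variation. The underlying approximation is non-asymptotic, and its error is dimension-free and of optimal order. Concentration of the score, their fifth assumption, then becomes necessary as well as sufficient. We also show that the classical limiting acceptance rate is a lower bound for every target with finite Fisher information, in every dimension. It follows that $0.234$ is the asymptotically maximin acceptance rate over all such targets. Finally, we give a necessary and sufficient condition for a sequence of these targets to attain the classical limit.
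\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The random-walk Metropolis (RWM) algorithm needs only pointwise evaluations of a target density, which makes it one of the most widely applicable Markov chain Monte Carlo methods. Its efficiency depends strongly on the proposal variance. Spectral gap bounds identify the right order of this variance for large classes of targets \cite{ALPW,LT,Pow}. Optimal scaling theory \cite{RGG,RR} asks for the right constant, and leads to the advice to tune the acceptance rate to $0.234$.

Roberts, Gelman and Gilks \cite{RGG} justified this advice for smooth product targets. Product targets have since been treated with unequal scales \cite{Bed}, with less smoothness \cite{DLMR}, and through the symmetry of the Metropolis--Hastings ratio \cite{VK,DSZ}. Some condition is needed, since discontinuous or very rough targets have other optimal rates \cite{NRY,VK}.

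For dependent targets there are results on Gibbs measures \cite{BR}, elliptical densities \cite{SR}, changes of measure from a Gaussian \cite{MPS}, and large-sample posteriors \cite{SG}. The two general criteria that we know of are the closest earlier work. Sherlock \cite{She13} gave rotation-invariant sufficient conditions on derivatives of the log-density. Yang, Roberts and Rosenthal \cite{YRR} gave sufficient conditions suited to graphical models. They also showed that $0.234$ is an upper bound on the optimal rate when the norm of the score does not concentrate. Both papers rest on a Taylor expansion of the log-density.

This paper improves the ESJD theorems of \cite{YRR} in three ways, without using such an expansion.

First, the acceptance formula of \cite{YRR} holds for every density $\pi$ and step size $\sigma$ with an error of order $\varepsilon\log(1/\varepsilon)$, where $\varepsilon=\sigma^2\|\Delta\pi\|_1$. The constant is universal and the order is optimal. Since the estimate is stable in total variation, the first four assumptions of \cite{YRR} can be replaced by the single condition \eqref{H} below. We also find the amount by which the optimal acceptance rate falls short of $0.234$. These results concern maximizers of the actual ESJD, and not only of its limit.

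Second, for every target with Fisher information $J<\infty$, the acceptance rate is at least $2\Phi(-\sigma\sqrt J/2)$. This gives an optimality property of $0.234$ that needs no further assumption on the target.

Third, we determine exactly which sequences of targets attain this bound in the limit. The criterion is one weak law of large numbers in Fourier space.

The chain is stationary throughout, and we do not address the diffusion limits of \cite{YRR}.

Section~\ref{sec:back} recalls the earlier results. Section~\ref{sec:main} states ours. Section~\ref{sec:ex} applies them to dense non-smooth posteriors and to a hierarchical model, and gives two examples concerning sharpness. The longer proofs are in the appendices.

\section{Background on Optimal Scaling}\label{sec:back}

Let $\pi$ be a probability density on $\R^d$ and let $Z\sim\N(0,\mathrm{Id})$. From $X$, the RWM algorithm proposes $Y=X+\sigma Z$ and accepts with probability $1\wedge\pi(Y)/\pi(X)$. When $X\sim\pi$, the acceptance rate and the ESJD are
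\[
a(\sigma)=\E\int\pi(x)\wedge\pi(x+\sigma Z)\dd x,\qquad
\ESJD(\sigma)=\E\Big[\sigma^2|Z|^2\int\pi(x)\wedge\pi(x+\sigma Z)\dd x\Big].
\]
For a sequence of targets $\pi^d$ on $\R^d$ we write $a_d$ and $\ESJD_d$.

\subsection{Product Targets}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $h(\ell)=2\ell^2\Phi(-\ell/2)$. For smooth i.i.d.\ targets with Fisher information $I$ per coordinate, the limiting acceptance rate at $\sigma=\ell/\sqrt{dI}$ is $2\Phi(-\ell/2)$ and the limiting efficiency is $h(\ell)/I$ \cite{RGG}. The function $h$ has the unique maximizer $\ell_*=2m_*$, where $m_*\approx1.19$ solves $2\Phi(-m)=m\phi(m)$. We set
\[
a_*=2\Phi(-m_*)\approx0.234,\qquad \lambda=(m_*^2-1)/2\approx0.21 .
\]

\subsection{General Targets}
Let $I_d=|\nabla\log\pi^d(X^d)|^2/d$ with $X^d\sim\pi^d$. Assumptions (A1)--(A4) of \cite{YRR} give each coordinate a neighbourhood of size $o(d)$. They require interactions outside the neighbourhoods to vanish asymptotically, and they bound $\pi^d$, $1/I_d$, and the derivatives of $\log\pi^d$ up to order three. Under these assumptions, \cite[Theorem 3.10]{YRR} states that
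\begin{equation}\label{YRR}
\begin{aligned}
a_d(\ell/\sqrt d)&=2\,\E\,\Phi\big(-\ell\sqrt{I_d}/2\big)+o(1),\\
\ESJD_d(\ell/\sqrt d)&=2\ell^2\,\E\,\Phi\big(-\ell\sqrt{I_d}/2\big)+o(1).
\end{aligned}
\end{equation}
(The proposal variance there is $\ell^2/(d-1)$, which makes no difference.) Maximizing the leading term gives an acceptance rate of at most $a_*$ \cite[Theorem 3.13]{YRR}. The rate tends to $a_*$ under the further assumption (A5), that $I_d-\E I_d\to0$ in probability \cite[Theorem 3.14]{YRR}. Our proofs do not use these results.

\section{Main Results}\label{sec:main}

Section~\ref{sec:gen} extends \eqref{YRR} and its consequences. Section~\ref{sec:all} treats all targets of finite Fisher information, and Section~\ref{sec:iff} gives the exact criterion.

We write $P_tf(x)=\E f(x+\sqrt tZ)$ for the heat semigroup. The symbol $\|\cdot\|_1$ denotes the $L^1$ norm of a function or the total variation norm of a signed measure. Unless stated otherwise, $c$ and $C$ are positive universal constants. For $j=1,2$ let
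\[
\omega_j(\varepsilon)=\varepsilon\log^j(e+1/\varepsilon).
\]

We begin with a representation used in all three parts. Let $\nu$ be the centred Cauchy law with scale $1/2$. For $\xi\in\R$ let $\psi_\xi=\pi^{1/2+i\xi}$, with value zero where $\pi=0$. This is a unit vector of $L^2(\R^d)$. Let $K_\xi$ be a random vector with density $|\widehat{\psi_\xi}|^2$, where the Fourier transform is unitary with kernel proportional to $e^{-ik\cdot x}$.

\begin{lemma}\label{lem:spec}
Let $S=|K_\xi|^2/2$ with $\xi\sim\nu$. For every density $\pi$ and every $t>0$,
\begin{equation}\label{spec}
a(\sqrt t)=\E e^{-tS},\qquad \ESJD(\sqrt t)=t\,\E\big[(d-2tS)e^{-tS}\big].
\end{equation}
Moreover, for $v\ge0$,
\begin{equation}\label{craig}
2\Phi(-\sqrt v/2)=\int e^{-v(\xi^2+1/4)/2}\,\nu(\mathrm d\xi).
\end{equation}
\end{lemma}

\begin{proof}
The characteristic function of $\nu$ is $e^{-|w|/2}$. Hence, for $p,q\ge0$,
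\begin{equation}\label{min}
p\wedge q=\int p^{1/2-i\xi}q^{1/2+i\xi}\,\nu(\mathrm d\xi).
\end{equation}
By Plancherel's theorem, $\int\pi(x)\wedge\pi(x+z)\dd x=\int\E e^{iz\cdot K_\xi}\,\nu(\mathrm d\xi)$. Now \eqref{spec} follows from $\E e^{ik\cdot Z}=e^{-|k|^2/2}$ and $\E|Z|^2e^{ik\cdot Z}=(d-|k|^2)e^{-|k|^2/2}$. For \eqref{craig}, take the expectation of \eqref{min} with $p=1$ and $\log q\sim\N(-v/2,v)$.
\end{proof}

Identity \eqref{min} is the known spectral representation of the intersection kernel \cite{VZ}, and \eqref{craig} is a form of Craig's formula \cite{Cra}. By \eqref{spec}, both $a$ and $\ESJD$ are smooth on $(0,\infty)$, and $a$ decreases strictly from $1$ to $0$.

\subsection{Optimal Scaling under a Single Condition}\label{sec:gen}

Let $\pi$ be any density. Let $\rho$ be any probability density whose distributional Laplacian is a finite signed measure; one may take $\rho=\pi$ if $\pi$ has this property. Such a $\rho$ has an integrable weak gradient (see Appendix~\ref{app:A}). Put
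\begin{equation}\label{eps}
\varepsilon=\|\pi-\rho\|_1+\sigma^2\|\Delta\rho\|_1,\qquad G=\frac{|\nabla\rho(X)|}{\rho(X)}\quad\text{with }X\sim\rho .
\end{equation}

\begin{theorem}[Acceptance rate and ESJD]\label{thm:key}
For all $d$, $\pi$, $\rho$ and $\sigma>0$,
\[
\big|a(\sigma)-2\,\E\,\Phi(-\sigma G/2)\big|\le C\omega_1(\varepsilon),\qquad
\Big|\frac{\ESJD(\sigma)}{d\sigma^2}-a(\sigma)\Big|\le\frac1d .
\]
\end{theorem}

\begin{proof}
The second bound follows from \eqref{spec} and $2xe^{-x}\le1$. The first is proved in Appendix~\ref{app:A}.
\end{proof}

\begin{remark}
Small $\varepsilon$ means that $\pi$ is almost harmonic on the scale of one step. As in the Choquet--Deny theorem \cite{CD}, a positive function that is almost fixed by a convolution should resemble a mixture of exponentials. Lemma~\ref{lem:kato} gives the form of this principle that we need: the score changes little in one step. That lemma replaces all assumptions on mixed and third derivatives.
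\end{remark}

To describe the optimal acceptance rate, define for $m\ge0$
\[
D(m)=\frac1{1-\lambda}\int_{m_*}^m(u^2-m_*^2)\phi(u)\dd u .
\]
This function is bounded and nonnegative. It vanishes at $m_*$ and is bounded away from zero outside each neighbourhood of $m_*$. It satisfies
\begin{equation}\label{tangent}
2\Phi(-m)-m\phi(m)=(1-\lambda)\big(2\Phi(-m)-a_*+D(m)\big),
\end{equation}
since both sides vanish at $m_*$ and have derivative $(m^2-3)\phi(m)$. This is a tangent-line version of the concavity argument of \cite{She06,Taw} that is used in \cite{YRR}.

\begin{theorem}[Optimal acceptance rate]\label{thm:opt}
If $\ESJD'(\sigma)=0$, and in particular if $\sigma$ maximizes the ESJD, then
\[
\big|a(\sigma)-a_*+\E D(\sigma G/2)\big|\le C\big(\omega_2(\varepsilon)+1/d\big).
\]
\end{theorem}

\begin{proof}
Put $t=\sigma^2$ and $F(s)=a(\sqrt s)-2\E\Phi(-\sqrt sG/2)$. By \eqref{spec} and \eqref{craig}, $F$ is a difference of Laplace transforms of probability measures on $[0,\infty)$. So it extends analytically to $\operatorname{Re}s>0$, with $|F|\le2$. Theorem~\ref{thm:key} gives $|F|\le C\omega_1(\varepsilon)$ on $[t/2,3t/2]$. By Cauchy's estimates, the Taylor polynomial of $F$ at $t$ of degree $n$ is within $2^{1-n}$ of $F$ on this interval.

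Bernstein's inequality states that $|Q'(0)|\le n\max_{[-1,1]}|Q|$ for polynomials $Q$ of degree at most $n$. Taking $n=\lceil\log_2(e+1/\varepsilon)\rceil$, we obtain
\[
t|F'(t)|\le2n\big(C\omega_1(\varepsilon)+2^{1-n}\big)\le C\omega_2(\varepsilon).
\]
Differentiating \eqref{spec} and using that $(2x^2-4x)e^{-x}$ is bounded for $x\ge0$ gives
\[
0=\frac1d\frac{\mathrm d}{\mathrm dt}\ESJD(\sqrt t)=\frac{\mathrm d}{\mathrm dt}\big[t\,a(\sqrt t)\big]+O(1/d)
=\E\big[2\Phi(-m)-m\phi(m)\big]+O\big(\omega_2(\varepsilon)+1/d\big),
\]
where $m=\sigma G/2$. Now apply \eqref{tangent} and Theorem~\ref{thm:key}.
\end{proof}

For a sequence of targets, our condition is that the proposal has asymptotically the same law as the current state:
\begin{equation}\label{H}\tag{H}
\|P_{\ell^2/d}\,\pi^d-\pi^d\|_1\to0\qquad\text{for every }\ell>0 .
\end{equation}
Step sizes of an order other than $d^{-1/2}$ are covered by rescaling the target.

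Call a sequence of densities $\rho^d$ a \emph{regularization} of $\pi^d$ if $\|\pi^d-\rho^d\|_1\to0$ and $\|\Delta\rho^d\|_1=o(d)$. Condition \eqref{H} holds if and only if a regularization exists. In one direction,
\[
\|P_t\pi-\pi\|_1\le2\|\pi-\rho\|_1+t\|\Delta\rho\|_1/2 .
\]
In the other, take $\rho^d=\int_0^1P_{s/d}\pi^d\dd s$. Then $\Delta\rho^d=2d(P_{1/d}\pi^d-\pi^d)$, and $\|\pi^d-\rho^d\|_1\to0$ by dominated convergence.

From now on $I_d=|\nabla\log\rho^d(X)|^2/d$ with $X\sim\rho^d$, for any fixed regularization. If $\|\Delta\pi^d\|_1=o(d)$ we take $\rho^d=\pi^d$, and $I_d$ is then the quantity used in \cite{YRR}.

To optimize over all step sizes we sometimes add a tail condition: for some centres $c_d\in\R^d$ and $X^d\sim\pi^d$,
\begin{equation}\label{T}\tag{T}
T(r):=\sup_d\sup_{|\theta|=1}r^2\,\PP\big(|\theta\cdot(X^d-c_d)|\ge r\big)\to0\qquad\text{as }r\to\infty .
\end{equation}

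\begin{theorem}[Optimal scaling]\label{thm:asym}
Suppose that \eqref{H} holds.
\begin{enumerate}
\item[(i)] Both formulas in \eqref{YRR} hold, uniformly for $\ell$ in bounded sets.
\item[(ii)] Let $\sigma_d=\ell_d/\sqrt d$ be stationary points of $\ESJD_d$. Suppose that $\ell_d$ is bounded, or that $1/I_d$ is bounded in probability. Then $\limsup_d a_d(\sigma_d)\le a_*$. Moreover,
\[
a_d(\sigma_d)\to a_*\quad\Longleftrightarrow\quad\ell_d\sqrt{I_d}\to\ell_*\ \text{ in probability.}
\]
\item[(iii)] Suppose that $I_d$ converges in probability to a constant $I\in(0,\infty)$. Fix $\ell_0>\ell_*/\sqrt I$ and let $\ell_d$ maximize $\ESJD_d(\ell/\sqrt d)$ over $(0,\ell_0]$. Then $\ell_d\to\ell_*/\sqrt I$ and $a_d(\ell_d/\sqrt d)\to a_*$. Under \eqref{T}, maximizers over $(0,\infty)$ exist and satisfy the same conclusions.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\sigma=\ell/\sqrt d$, the quantity $\varepsilon$ tends to zero uniformly for bounded $\ell$. So Theorem~\ref{thm:key} gives (i), and Theorem~\ref{thm:opt} gives (ii) when $\ell_d$ is bounded. Suppose instead that $1/I_d$ is bounded in probability. Along any subsequence with $\ell_d\to\infty$, we have $\ell_d\sqrt{I_d}\to\infty$ in probability. Also $a_d(\sigma_d)\to0$ along it, by (i) and the monotonicity of $a_d$. The upper bound therefore still holds, and both sides of the equivalence fail if such a subsequence exists.

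In (iii), $\ESJD_d(\ell/\sqrt d)\to h(\ell\sqrt I)/I$ uniformly on bounded sets, which proves the first claim. For the second, split $\R^d$ along the hyperplane $z\cdot(x-c_d)=-|z|^2/2$. Bounding the minimum by one of its two terms on each side gives
\[
|z|^2\int\pi^d(x)\wedge\pi^d(x+z)\dd x\le4T(|z|/2).
\]
The function $T$ is bounded and the variables $\sqrt d/|Z|$ are tight. Hence
\begin{equation}\label{tail}
\sup_d\ESJD_d(\ell/\sqrt d)\to0\qquad\text{as }\ell\to\infty .
\end{equation}
So global maximizers exist and remain bounded.
\end{proof}

\begin{remark}
Condition \eqref{H} is necessary for the normal approximation on which the earlier proofs rest. Suppose that, given $X^d$, the log acceptance ratio is close in law to $\N(-V_d/2,V_d)$. Here closeness means that the bounded Lipschitz distance tends to zero in probability, and $V_d=V_d(X^d)$ is bounded in probability. Testing against $e^w\wedge M$ and letting $M\to\infty$ gives
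\[
P_{\ell^2/d}\pi^d(X^d)/\pi^d(X^d)\ge1-o_{\PP}(1).
\]
This implies \eqref{H}, because $\|P_t\pi-\pi\|_1=2\E(1-P_t\pi(X)/\pi(X))_+$. Appendix A of \cite{YRR} derives this approximation from (A1)--(A4), with $V_d=\ell^2|\nabla\log\pi^d(X^d)|^2/d$. So those assumptions imply \eqref{H} whenever this variance is bounded in probability. The converse fails, since \eqref{H} is unaffected by any perturbation that is $o(1)$ in $L^1$; see also Proposition~\ref{prop:dense}.
\end{remark}

\subsection{Optimal Scaling over All Targets}\label{sec:all}

We now drop \eqref{H}. Let $J=J(\pi)=4\int|\nabla\sqrt\pi|^2$ be the Fisher information, with $J=\infty$ if $\sqrt\pi\notin H^1(\R^d)$. For $\alpha\in(0,1)$, let $\sigma_\alpha=\sigma_\alpha(\pi)$ be the unique step size with acceptance rate $\alpha$. Define $\ell_\alpha$ by $2\Phi(-\ell_\alpha/2)=\alpha$.

\begin{theorem}[Maximin optimality of $0.234$]\label{thm:all}
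For every $d$, every $\pi$ with $J<\infty$, and all $\sigma>0$ and $\alpha\in(0,1)$,
\begin{equation}\label{lower}
a(\sigma)\ge2\Phi\big(-\sigma\sqrt J/2\big),\qquad
\ESJD(\sigma_\alpha)\ge\frac{d-2\log(1/\alpha)}{J}\,h(\ell_\alpha).
\end{equation}
Moreover,
\begin{equation}\label{maximin}
\lim_{d\to\infty}\ \inf_{\pi:\,J(\pi)<\infty}\ \frac{J(\pi)}d\ESJD\big(\sigma_\alpha(\pi)\big)=h(\ell_\alpha),
\end{equation}
which is largest exactly at $\alpha=a_*$. No rule for choosing $\sigma$ from $\pi$ has a worst-case value of $(J/d)\ESJD$ above $h(\ell_*)$.
\end{theorem}

\begin{proof}
The map $r\mapsto r^{1+2i\xi}$ is $\sqrt{1+4\xi^2}$-Lipschitz on $[0,\infty)$ and takes $\sqrt\pi$ to $\psi_\xi$. Hence $\E|K_\xi|^2=\|\nabla\psi_\xi\|_2^2\le(\xi^2+1/4)J$. By Jensen's inequality, for each fixed $\xi$,
\begin{equation}\label{jensen}
\E e^{-\sigma^2|K_\xi|^2/2}\ge e^{-\sigma^2J(\xi^2+1/4)/2}.
\end{equation}
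Integrating against $\nu$ and using Lemma~\ref{lem:spec} proves the first bound. In particular, $t:=\sigma_\alpha^2\ge\ell_\alpha^2/J$.

The concavity of $-u\log u$ gives $\E[tSe^{-tS}]\le\alpha\log(1/\alpha)$. So \eqref{spec} yields $\ESJD(\sigma_\alpha)\ge t\alpha(d-2\log(1/\alpha))$. This proves the second bound, which is trivial if $d<2\log(1/\alpha)$.

The standard Gaussian target has $J=d$, $a(\sigma)=2\E\Phi(-\sigma|Z|/2)$, and $\ESJD(\sigma)=\E h(\sigma|Z|)\le h(\ell_*)$. It gives the matching upper bound in \eqref{maximin} and the last assertion.
\end{proof}

Thus, up to a factor $1-3/d$, a sampler tuned to the rate $a_*$ achieves at least the ESJD that the product theory predicts from $J$, whatever the dependence in the target.

\subsection{A Necessary and Sufficient Condition}\label{sec:iff}

Let $\pi^d$ have Fisher information $J_d<\infty$. Let $K^d$ have density $|\widehat{\sqrt{\pi^d}}|^2$, so that $\E|K^d|^2=J_d/4$.

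\begin{theorem}[Characterization of the classical limit]\label{thm:iff}
The following are equivalent.
\begin{enumerate}
\item[(a)] $a_d(\ell/\sqrt{J_d})\to2\Phi(-\ell/2)$ for some $\ell>0$.
\item[(b)] $a_d(\ell/\sqrt{J_d})\to2\Phi(-\ell/2)$ and $(J_d/d)\ESJD_d(\ell/\sqrt{J_d})\to h(\ell)$, uniformly for $\ell$ in bounded sets.
\item[(c)] $|K^d|^2/\E|K^d|^2\to1$ in probability.
\end{enumerate}
They imply that $|\nabla\log\pi^d(X^d)|^2/J_d\to1$ in $L^1$, where $X^d\sim\pi^d$.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:C}.
\end{proof}

\begin{remark}
Since (c) is necessary, it follows from every set of conditions that gives the classical limit on the scale $J_d^{-1/2}$. This includes (A1)--(A5) when $J_d/d$ stays in a compact subset of $(0,\infty)$. For i.i.d.\ targets, $K^d$ has i.i.d.\ coordinates and (c) is the usual weak law of large numbers.
\end{remark}

\section{Examples and Applications}\label{sec:ex}

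The results of this section are proved in Appendix~\ref{app:D}.

\subsection{Dense and Non-Smooth Models}
The following class includes Bayesian Lasso posteriors for linear or logistic regression with a design matrix of bounded operator norm. Every coordinate may interact with every other, and $U$ need not be convex.

\begin{proposition}\label{prop:dense}
Let $\pi(x)\propto\exp(-U(x)-\sum_iV_i(x_i))$ be a probability density. Suppose that $\nabla U$ is $L$-Lipschitz and that each $V_i$ is convex and $\Lambda$-Lipschitz. Then
\[
\|P_{\ell^2/d}\pi-\pi\|_1\le C(L,\Lambda)(\ell+\ell^2)d^{-1/6}.
\]
In particular, \eqref{H} holds if $L$ and $\Lambda$ are bounded in $d$. If $\Lambda=0$, then $\|\Delta\pi\|_1\le L\sqrt{2d}$.
\end{proposition}

The quantity $\|P_t\pi-\pi\|_1$ is convex in $\pi$. So \eqref{H} also holds for arbitrary mixtures of these targets with common $L$ and $\Lambda$.

\subsection{A Hierarchical Model}
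The main application in \cite{YRR} is the following model, with $1\le i,j\le n$:
\[
Y_{ij}\mid\theta_{ij}\sim\N(\theta_{ij},W),\qquad\theta_{ij}\mid\mu_j\sim\N(\mu_j,V),\qquad\mu_j\mid\mu_0,A\sim\N(\mu_0,A).
\]
Here $V,W>0$ are known, $\mu_0$ has a flat prior, and $A$ has a fixed proper inverse gamma prior. The posterior has dimension $d=n^2+n+2$. It is assumed in \cite{YRR} that the posterior of $A$ concentrates at a positive constant. We need only an explicit condition on the data.

\begin{proposition}\label{prop:hier}
Let $s_n^2$ be the sample variance of the $n$ group means $n^{-1}\sum_iY_{ij}$. If $\sqrt n\,s_n^2\to\infty$, then $\|\Delta\pi^d\|_1=o(d)$ and $I_d\to2/V+1/W$ in probability. Hence the first conclusion of Theorem~\ref{thm:asym}(iii) holds.
\end{proposition}

\subsection{Sharpness}
The error in Theorem~\ref{thm:key} has the optimal order, including the logarithm.

\begin{proposition}\label{prop:sharp}
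For every $d\ge3$ there are $\pi=\rho$ and $\sigma$ such that $\varepsilon\le200/(d-2)$ and
\[
a(\sigma)-2\,\E\,\Phi(-\sigma G/2)\ge c\,\omega_1(\varepsilon).
\]
\end{proposition}

The upper bound $a_*$ on the optimal rate can fail if \eqref{H} is simply removed, even for spherically symmetric targets.

\begin{proposition}\label{prop:shell}
Let $\pi^d$ be uniform on $\{\eta^{1/d}\sqrt d\le|x|\le\sqrt d\}$, and let $\sigma_d$ maximize $\ESJD_d$. If $\eta>0$ is small enough, then $\liminf_da_d(\sigma_d)>a_*$.
\end{proposition}

\appendix

\section{Proof of Theorem \ref{thm:key}}\label{app:A}

\subsection{Reduction to a smooth density}
Since $a(\sigma)=1-\frac12\E\|\pi(\cdot+\sigma Z)-\pi\|_1$, the acceptance rates of $\pi$ and $\rho$ differ by at most $\|\pi-\rho\|_1$. So we may take $\rho$ as the target. By rescaling we take $\sigma=1$, so that $\|\Delta\rho\|_1\le\varepsilon$. We may assume $\varepsilon\le1/e$, as the bound is otherwise trivial.

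We have $\rho=P_1\rho-\frac12\int_0^1P_s\Delta\rho\dd s$ and $\|\nabla P_s\Delta\rho\|_1\le\varepsilon\sqrt{d/s}$. Thus $\nabla\rho\in L^1$. As $\eta\downarrow0$, we have $P_\eta\rho\to\rho$ and $\nabla P_\eta\rho\to\nabla\rho$ in $L^1$, and almost everywhere along a subsequence. So $a(1)$ and $\E\Phi(-G/2)$, computed for $P_\eta\rho$, converge along that subsequence to their values for $\rho$. Also $\|\Delta P_\eta\rho\|_1\le\varepsilon$.

It therefore suffices to treat $P_\eta\rho$, which we again call $\rho$. This density is positive and smooth, and its derivatives are bounded and integrable. By the Cauchy--Schwarz inequality, $|\nabla\rho|^2/\rho$ is also bounded and integrable. Write
\[
g=\nabla\log\rho,\qquad r=|g|,\qquad w=w(x,y)=\log\frac{\rho(y)}{\rho(x)}.
\]
With $\gamma_s$ the density of $\N(0,s\,\mathrm{Id})$, define the symmetric measure
\[
\mu_s(\mathrm dx,\mathrm dy)=\sqrt{\rho(x)\rho(y)}\,\gamma_s(y-x)\dd x\dd y .
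\]

\begin{lemma}\label{lem:kato}
For every $s>0$ and every continuous $\theta:\R\to[0,\infty)$,
\[
\int\theta(w)\,|g(y)-g(x)|^2\dd\mu_s\le\|\Delta\rho\|_1\int_\R\theta(u)\cosh(u/2)\dd u .
\]
\end{lemma}

This lemma is proved in Appendix~\ref{app:kato}.

\subsection{Interpolation}
For $p,q,v>0$, let $W_v\sim\N(-v/2,v)$ and $w=\log(q/p)$. Define
\begin{equation}\label{M}
M(p,q;v)=\E\big[p\wedge qe^{W_v}\big]=p\,\Phi\Big(\frac{w-v/2}{\sqrt v}\Big)+q\,\Phi\Big(\frac{-w-v/2}{\sqrt v}\Big).
\end{equation}
Let $k(w,v)=v^{-1/2}\phi(w/\sqrt v)e^{-v/8}$, which is even in $w$. Direct computation gives
\begin{equation}\label{Mder}
0\le\partial_qM\le1,\qquad q^2\partial_q^2M=2\partial_vM=-\sqrt{pq}\,k(w,v),\qquad\sqrt{pq}\,k(w,v)\le\frac{p\wedge q}{\sqrt v}.
\end{equation}

Put $R^2=8\log(1/\varepsilon)$, so that $2\Phi(-R/2)\le\varepsilon$. For $u\ge0$ and $0<s<1$ let
\[
\zeta(u)=1\wedge(2-u/R)_+,\qquad\kappa_s(w,u)=\zeta(u)\,k\big(w,(1-s)(u^2+\varepsilon^2)\big).
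\]
Let $\bar r$ be either $r$ or $r\wedge R$; we shall use both choices. Set $b=\bar r^2+\varepsilon^2$.

Fix $x$, let $B$ be a standard Brownian motion in $\R^d$, and consider
\[
F_x(s)=\E M\big(\rho(x),\rho(x+B_s);(1-s)b(x)\big).
\]
Then $F_x(0)=2\rho(x)\Phi(-\sqrt{b(x)}/2)$ and $F_x(1-)=\E[\rho(x)\wedge\rho(x+Z)]$. With $y=x+B_s$, It\^o's formula and \eqref{Mder} give
\[
F_x'(s)=\tfrac12\E\Big[\partial_qM\,\Delta\rho(y)-\sqrt{\rho(x)\rho(y)}\;k\big(w,(1-s)b(x)\big)\big(r(y)^2-b(x)\big)\Big].
\]
Multiply by $\zeta(\bar r(x))$ and integrate over $x\in\R^d$ and $s\in(0,1)$. The integrals converge absolutely by the last bound in \eqref{Mder}, since $b\ge\varepsilon^2$ and $\int r^2\rho<\infty$. The term containing $\Delta\rho$ contributes at most $\varepsilon/2$ in absolute value. In the other term, write
\[
r(y)^2-b(x)=\big(r(y)^2-\bar r(y)^2\big)+\big(\bar r(y)^2-\bar r(x)^2\big)-\varepsilon^2 .
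\]
By \eqref{Mder}, the last summand contributes at most $\frac12\int_0^1\varepsilon(1-s)^{-1/2}\dd s=\varepsilon$. The middle summand is controlled by the next lemma, which is proved in Appendix~\ref{app:sym}.

\begin{lemma}\label{lem:sym}
For either choice of $\bar r$ and all $0<s<1$,
\[
\Big|\int\kappa_s(w,\bar r(x))\big(\bar r(y)^2-\bar r(x)^2\big)\dd\mu_s\Big|\le C\varepsilon\log\frac1{(1-s)\varepsilon}.
\]
\end{lemma}

For either choice we also have $|2\zeta(\bar r)\Phi(-\sqrt b/2)-2\Phi(-r/2)|\le\varepsilon$. When $r\le R$, this follows from $|\sqrt b-r|\le\varepsilon$. When $r>R$, both terms lie in $[0,\varepsilon]$. Collecting these estimates,
\begin{multline*}
\E\int\zeta(\bar r(x))\,\big(\rho(x)\wedge\rho(x+Z)\big)\dd x\\
=2\,\E\,\Phi(-G/2)-\frac12\int_0^1\!\!\int\kappa_s(w,\bar r(x))\big(r(y)^2-\bar r(y)^2\big)\dd\mu_s\dd s+O(\omega_1(\varepsilon)).
\end{multline*}
For $\bar r=r$, the double integral vanishes and the left side is at most $a(1)$. This gives the lower bound on $a(1)$. For $\bar r=r\wedge R$, the double integral is nonnegative and the left side equals $a(1)$. This gives the upper bound. \qed

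\section{Proofs of the Lemmas in Appendix \ref{app:A}}

Our integrations by parts are justified by the following observation.

\begin{lemma}\label{lem:div}
Let $F$ be an integrable $C^1$ vector field. If $\dv F$ is the sum of an integrable function and a nonnegative function, then $\dv F$ is integrable and $\int\dv F=0$.
\end{lemma}

\begin{proof}
Take smooth compactly supported cutoffs $0\le\chi_n\uparrow1$ with $\sup|\nabla\chi_n|\to0$. Then $\int\chi_n\dv F=-\int\nabla\chi_n\cdot F\to0$. Apply dominated convergence to the first part and monotone convergence to the second.
\end{proof}

\subsection{Proof of Lemma \ref{lem:kato}}\label{app:kato}
We use the convexity computation behind Kato's inequality \cite{Kat}. By monotone convergence we may assume that $\theta$ has compact support. Choose $\Theta$ on $(0,\infty)$ with $\Theta''(u)=u^{-3/2}\theta(\log u)$, and put $\Psi(p,q)=p\,\Theta(q/p)$. With $u=q/p$, the partial derivatives are $\Psi_q=\Theta'(u)$ and $\Psi_p=\Theta(u)-u\Theta'(u)$. Both are bounded, and their oscillations are
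\[
\operatorname{osc}\Psi_q=\int\theta(w)e^{-w/2}\dd w,\qquad\operatorname{osc}\Psi_p=\int\theta(w)e^{w/2}\dd w .
\]
Fix $z$ and put $y=x+z$. The chain rule gives
\[
\Delta_x\big[\Psi(\rho(x),\rho(x+z))\big]=\Psi_p\,\Delta\rho(x)+\Psi_q\,\Delta\rho(y)+\sqrt{\rho(x)\rho(y)}\;\theta(w)\,|g(y)-g(x)|^2 .
\]
The left side integrates to zero by Lemma~\ref{lem:div}. Since $\int\Delta\rho=0$, every bounded $f$ satisfies $|\int f\Delta\rho|\le\frac12\|\Delta\rho\|_1\operatorname{osc}f$. Hence the integral of the last term is at most $\|\Delta\rho\|_1\int\theta(u)\cosh(u/2)\dd u$. Average over $z\sim\gamma_s$. \qed

\subsection{Proof of Lemma \ref{lem:sym}}\label{app:sym}
Write $\mathcal D=v\partial_v$, $v_0=(1-s)\varepsilon^2$ and $v_1=4R^2+1$. Define the continuous even function
\[
\theta(w)=\sup_{v_0\le v\le v_1}\big(k(w,v)+|\mathcal Dk(w,v)|\big).
\]
Then $0\le\kappa_s(w,u)\le\theta(w)$, and $u|\partial_u\kappa_s(w,u)|\le2\theta(w)$ for almost every $u$. For $0\le u_1<u_2$ it follows that
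\begin{equation}\label{twopoint}
|\kappa_s(w,u_1)-\kappa_s(w,u_2)|\,(u_2^2-u_1^2)\le6\theta(w)(u_2-u_1)^2 .
\end{equation}
Indeed, if $u_2\ge2u_1$, the first factor is at most $\theta(w)$ and $u_1+u_2\le3(u_2-u_1)$. Otherwise the first factor is at most $2\theta(w)(u_2-u_1)/u_1$ and $u_1+u_2\le3u_1$.

The measure $\mu_s$ is symmetric and $\kappa_s$ is even in $w$. So the integral in the lemma equals
\[
\frac12\int\big(\kappa_s(w,\bar r(x))-\kappa_s(w,\bar r(y))\big)\big(\bar r(y)^2-\bar r(x)^2\big)\dd\mu_s .
\]
We have $|\bar r(y)-\bar r(x)|\le|g(y)-g(x)|$. By \eqref{twopoint}, Lemma~\ref{lem:kato} and the evenness of $\theta$, the absolute value of this integral is at most $3\varepsilon\int\theta(w)e^{w/2}\dd w$.

Now $e^{w/2}k(w,v)$ is the density of $w=v/2+\sqrt v\,N$ with $N\sim\N(0,1)$. In terms of $N$,
\[
\mathcal D\log k=\tfrac12\big(N^2-1+\sqrt v\,N\big),\qquad\text{and also}\qquad\mathcal D^2\log k=-\frac{w^2}{2v}-\frac v8 .
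\]
Both $\E(\mathcal D\log k)^2$ and $\E|\mathcal D^2\log k|$ equal $(2+v)/4$. Therefore $\int|\mathcal D^jk|e^{w/2}\dd w\le1+v/2$ for $j=0,1,2$. Finally,
\[
\theta(w)\le(k+|\mathcal Dk|)(w,v_0)+\int_{v_0}^{v_1}\big(|\mathcal Dk|+|\mathcal D^2k|\big)(w,v)\,\frac{\mathrm dv}v .
\]
Thus $\int\theta(w)e^{w/2}\dd w\le2+2\log(v_1/v_0)+v_1$. Since $v_1=32\log(1/\varepsilon)+1$, the lemma follows. \qed

\section{Proof of Theorem \ref{thm:iff}}\label{app:C}

All the statements are invariant under dilation, so we assume $J_d=4$. Then $\E|K^d|^2=1$. We mostly omit the index $d$. Clearly (b) implies (a).

\subsection{(a) implies (c)}
Let $\sigma=\ell/2$ and $y=x+\sigma Z$. By Plancherel's theorem,
\[
\chi_d(\xi):=\E e^{-\sigma^2|K_\xi|^2/2}=\E\int\sqrt{\pi(x)\pi(y)}\,\cos\Big(\xi\log\frac{\pi(y)}{\pi(x)}\Big)\dd x ,
\]
where the integrand is zero if $\pi(x)\pi(y)=0$. Since $\sqrt{pq}\,|\log(q/p)|\le|q-p|$, the function $\chi_d$ is $2$-Lipschitz.

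The differences $\chi_d(\xi)-e^{-\ell^2(\xi^2+1/4)/2}$ are thus uniformly Lipschitz. They are nonnegative by \eqref{jensen}, and their $\nu$-integrals tend to zero by (a). So they tend to zero at $\xi=0$.

Put $Q=\ell^2|K^d|^2/8$ and $q=\E Q=\ell^2/8$. We have shown that
\[
\E\big[e^{-Q}-e^{-q}+e^{-q}(Q-q)\big]\to0 .
\]
By strict convexity, the integrand is nonnegative and is bounded away from zero outside each neighbourhood of $q$. Hence $Q\to q$ in probability, which is (c).

\subsection{(c) implies (b) and the last assertion}
The variables $|K^d|^2$ are nonnegative, have mean one, and converge to one in probability. They therefore converge in $L^1$. Let $\psi=\sqrt\pi$ and $f=P_1\psi/\|P_1\psi\|_2$. Then $f$ is smooth and positive, and all its derivatives are in $L^2$. Put $\Psi=(f,\nabla f)$, with values in $\R^{d+1}$. With $\beta=\|P_1\psi\|_2^{-1}\to e^{1/2}$, Plancherel's theorem gives
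\begin{align*}
\|f-\psi\|_{H^1}^2&=\E\big[(1+|K^d|^2)(\beta e^{-|K^d|^2/2}-1)^2\big]\to0,\\
\|\Delta\Psi+\Psi\|_2^2&=\beta^2\,\E\big[(1+|K^d|^2)(1-|K^d|^2)^2e^{-|K^d|^2}\big]\to0 .
\end{align*}
We show that positivity of $f$ then forces $|\nabla f|$ to be close to $f$.

Let $N=|\Psi|$ and $n=\Psi/N$, so that $\|N\|_2^2\to2$. Since $|n|=1$, we have $\Delta N=n\cdot\Delta\Psi+N|\nabla n|^2$, where $|\nabla n|$ is the Hilbert--Schmidt norm. Therefore
\[
\dv(f\nabla N-N\nabla f)=fN|\nabla n|^2+f\,n\cdot(\Delta\Psi+\Psi)-N(\Delta f+f).
\]
The vector field is integrable because $|\nabla N|\le|\nabla\Psi|$. Lemma~\ref{lem:div} and the Cauchy--Schwarz inequality give $\int fN|\nabla n|^2\to0$.

Next let $\Gamma=(|\nabla f|^2-f^2)/N^2=1-2(f/N)^2$. Then $|\Gamma|\le1$ and $|\nabla\Gamma|\le4|\nabla n|$. Moreover,
\[
\dv(\Gamma f\nabla f)=\Gamma^2N^2+\Gamma f(\Delta f+f)+f\,\nabla\Gamma\cdot\nabla f .
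\]
The second term tends to zero in $L^1$. So does the third, whose $L^1$ norm is at most $4(\int fN)^{1/2}(\int fN|\nabla n|^2)^{1/2}$. Lemma~\ref{lem:div} now gives $\|\Gamma N\|_2\to0$. Hence
\begin{equation}\label{eik}
\big\||\nabla f|^2-f^2\big\|_1\le\|N\|_2\|\Gamma N\|_2\to0 .
\end{equation}

Take $\rho=f^2$. Then $\|\pi-\rho\|_1\le2\|f-\psi\|_2\to0$, and
\[
\Delta\rho=2(|\nabla f|^2-f^2)+2f(\Delta f+f)\to0\quad\text{in }L^1 .
\]
By \eqref{eik}, the variable $G$ in \eqref{eps} satisfies $\E|G^2-4|\to0$. Theorem~\ref{thm:key} with $\sigma=\ell/2$ now gives (b). Finally, \eqref{eik} and $\|f-\psi\|_{H^1}\to0$ imply $\||\nabla\psi|^2-\psi^2\|_1\to0$, which is the last assertion. \qed

\section{Proofs for Section \ref{sec:ex}}\label{app:D}

\subsection{Proof of Proposition \ref{prop:dense}}
Here $C$ may depend on $L$ and $\Lambda$, and expectations are under $\pi$. Symmetric mollification approximates $U$ and the $V_i$ uniformly and preserves the hypotheses. Both conclusions pass to $L^1$ limits. So we may assume that $U$ and the $V_i$ are smooth with bounded second derivatives. We have
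\[
\pi(x+z)\ge\pi(x)\exp\Big(-z\cdot\nabla U(x)-\tfrac12L|z|^2-\Lambda\sum_i|z_i|\Big).
\]
Integrating over $x$ shows that $\nabla U$ has moments of all orders and that $\E(\partial_iU)^2\le C$. When $\Lambda=0$, it gives $\E(\partial_iU)^2\le L$.

Now integrate instead over $z=ue_i$ with $|u|\le1$. This shows that the conditional density of $x_i$ given the other coordinates is at most $C/(1+(\partial_iU(x))^2)$. Thus, for every measurable $\theta\ge0$,
\begin{equation}\label{cond}
\E\big[\theta(X_i)\big(1+(\partial_iU)^2\big)\big]\le C\int_\R\theta .
\end{equation}

For $0<\tau\le1$ let $v_i(x)=(V_i(x+\tau)-V_i(x))/\tau$. By convexity,
\[
|v_i|\le\Lambda,\qquad0\le v_i'\le2\Lambda/\tau,\qquad\int(v_i-V_i')^2\le4\Lambda^2\tau,\qquad\int V_i''\le2\Lambda .
\]
Put $g=\nabla\log\pi$, $u=-\nabla U-(v_i(x_i))_{i\le d}$ and $\delta u=\dv u+g\cdot u$. By \eqref{cond}, $\E|g-u|^2\le Cd\tau$. We use the standard Bochner-type identity
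\[
\dv\big(\pi[(\delta u)u-(u\cdot\nabla)u]\big)=\pi\big[(\delta u)^2-\tr((\nabla u)^2)+u^{\top}(\nabla^2\log\pi)u\big].
\]
Integrating it and applying \eqref{cond} gives
\[
\E(\delta u)^2\le d(L+2\Lambda/\tau)^2+L\,\E|u|^2+\sum_i\E[V_i''(X_i)u_i^2]\le Cd/\tau^2 .
\]
If $\Lambda=0$, then $\delta u=\Delta\pi/\pi$ and the middle expression is at most $2L^2d$. This proves the last claim.

In general, $\Delta\pi=\dv(\pi(g-u))+\pi\,\delta u$. For any unit vector $e$ we have $\|e\cdot\nabla\gamma_s\|_1\le s^{-1/2}$, and so $\|P_s\dv F\|_1\le s^{-1/2}\int|F|$. With $t=\ell^2/d$, the formula $P_t\pi-\pi=\frac12\int_0^tP_s\Delta\pi\dd s$ gives
\[
\|P_t\pi-\pi\|_1\le\sqrt t\,\E|g-u|+\frac t2\E|\delta u|\le C\Big(\ell\sqrt\tau+\frac{\ell^2}{\tau\sqrt d}\Big).
\]
Take $\tau=d^{-1/3}$. \qed

\subsection{Proof of Proposition \ref{prop:hier}}
Constants here may depend on $V$, $W$ and the prior. Put $u=A+(V+W)/n$. The marginal posterior of $A$ is proportional to its prior times
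\[
u^{-(n-1)/2}\exp\big(-(n-1)s_n^2/(2u)\big).
\]
This factor is increasing for $A<r_n:=s_n^2-(V+W)/n$, and $r_n\sim s_n^2$. Reweighting by an increasing function cannot increase the mean of a decreasing function. Since $1/A$ has a gamma prior, the posterior satisfies
\[
\E A^{-2}\le r_n^{-2}+\E_{\rm prior}[A^{-2}\mid A<r_n]\le C(1+r_n^{-2})=o(n).
\]

The posterior density, extended by zero to $A\le0$, is smooth. Suppose that a block of $k$ coordinates is conditionally Gaussian with covariance $p^{-1}\mathrm{Id}$. It contributes $p\chi_k^2$ to $|\nabla\log\pi|^2$ and $p(\chi_k^2-k)$ to $\Delta\pi/\pi$, where the chi-squared variable is independent of the other coordinates. This applies to the blocks $(\theta_{ij})$, $(\mu_j)_{j\ge1}$ and $\mu_0$, with
\[
(k,p)=(n^2,\,1/V+1/W),\qquad(n,\,n/V+1/A),\qquad(1,\,n/A).
\]
Together they contribute $O(n^{3/2})$ to $\|\Delta\pi\|_1$. Their contributions to $I_d$ tend in probability to $1/V+1/W$, $1/V$ and $0$.

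Given the other coordinates, $1/A$ has a gamma law with shape $\gamma=n/2+O(1)$ and some rate $\beta$. Thus $\partial_A\log\pi=\beta/A^2-(\gamma+1)/A$. The moments of the gamma law give
\[
\E\big[(\partial_A\log\pi)^2+|\partial_A^2\log\pi|\big]\le(4\gamma+8)\,\E A^{-2}=o(n^2).
\]
So the coordinate $A$ contributes $o(d)$ to $\|\Delta\pi\|_1$ and $o_{\PP}(1)$ to $I_d$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}
Let $s$ be the area of the unit sphere, and let $u(x)=((1\wedge|x|^{2-d})-2^{2-d})_+$. This function is supported in $\{|x|\le2\}$ and satisfies
\[
|\nabla u|\le d-2,\qquad\|u\|_1\le2s,\qquad\|\nabla u\|_1=(d-2)s,\qquad\|\Delta u\|_1=2(d-2)s .
\]
For $R\ge4$, let $x_1,\dots,x_n$ be a maximal $4$-separated set in the ball of radius $R-2$. Comparing volumes gives $n\ge(R/8)^d$. Let $0\le\chi\le1$ be smooth, equal to one on the unit ball, and zero outside the ball of radius $2$. Put
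\[
f(x)=\chi(x/R)+\frac1{12}\sum_iu(x-x_i),\qquad\mathcal Z=\int f,\qquad\pi=f/\mathcal Z,\qquad\sigma=\frac{12}{d-2}.
\]
On the supports of the translates of $u$ we have $\sigma|\nabla\log f|\le1$. Also $1-2\Phi(-y/2)\ge y/3$ for $0\le y\le1$. Hence, for fixed $d$ and $R\to\infty$,
\begin{align*}
\mathcal Z\big(1-2\E\Phi(-\sigma G/2)\big)&\ge\sigma n\|\nabla u\|_1/36=ns/3,\\
\mathcal Z\big(1-a(\sigma)\big)=\tfrac12\E\|f(\cdot+\sigma Z)-f\|_1&\le ns/6+O(R^{d-1}),\\
0\le\mathcal Z\varepsilon-24ns/(d-2)&\le O(R^{d-2}).
\end{align*}
For large $R$ it follows that
\[
a(\sigma)-2\E\Phi(-\sigma G/2)\ge(d-2)\varepsilon/200 .
\]
In particular, $\varepsilon\le200/(d-2)$. Since $\mathcal Z\le2(2R)^ds/d$, we also have $\varepsilon\ge16^{-d}$. So $d-2\ge c\log(e+1/\varepsilon)$, which completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:shell}}
Under $\pi^d$, the variable $-d\log(|X|/\sqrt d)$ has density $e^{-y}/(1-\eta)$ on $[0,\log(1/\eta)]$. Under a proposal with $\sigma=\ell/\sqrt d$, its increment converges in law to an independent $W\sim\N(-\ell^2/2,\ell^2)$. In the notation \eqref{M},
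\[
\int_{y_1}^\infty e^{-y}\,\PP(y+W>y_2)\dd y=M(e^{-y_1},e^{-y_2};\ell^2).
\]
By inclusion--exclusion and the symmetry of $M$,
\[
a_d(\ell/\sqrt d)\to A_\eta(\ell):=\frac{2(1+\eta)\Phi(-\ell/2)-2M(1,\eta;\ell^2)}{1-\eta}.
\]
The convergence is uniform for bounded $\ell$, by monotonicity. The one-dimensional marginals of $\pi^d$ have fourth moments at most $3$, so \eqref{T} and \eqref{tail} hold. Therefore $\sqrt d\,\sigma_d$ is bounded, and each of its limit points maximizes $\ell^2A_\eta(\ell)$.

Let $\ell=2m$ be any such maximizer, and let $\eta\to0$. We have $A_\eta(\ell)\to2\Phi(-\ell/2)$ uniformly, and $A_\eta(\ell)\le4\Phi(-\ell/2)$ for small $\eta$. Hence $m\to m_*$. By \eqref{M} and \eqref{Mder}, uniformly for $\ell$ near $\ell_*$,
\[
M(1,\eta;\ell^2)=\eta+o(\eta),\qquad\partial_\ell M(1,\eta;\ell^2)=o(\eta).
\]
The first-order condition $2A_\eta+\ell A_\eta'=0$ thus reads
\[
2\Phi(-m)-m\phi(m)=2\eta+o(\eta).
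\]
Since $D(m)=O((m-m_*)^2)$, identity \eqref{tangent} gives $2\Phi(-m)=a_*+2\eta/(1-\lambda)+o(\eta)$. Consequently
\[
A_\eta(2m)=a_*+2\eta\Big(a_*+\frac\lambda{1-\lambda}\Big)+o(\eta),
\]
uniformly over maximizers. This exceeds $a_*$ for small $\eta$. \qed

\end{document}
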